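\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\simi}{\mathrm{sim}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The exact price of derandomization\\ in multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized procedures for false discovery rate (FDR) control are often derandomized by aggregating many runs. We determine what this must cost for knockoffs. Suppose that one run at level $\alpha$ has power $\beta$. The critical FDR level at which a symmetric aggregation of knockoff statistics can guarantee reproducible discoveries is
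\[
\gamma^*=1-\max_{j\ge1}\Big\{\beta\Big(1-\frac{j\alpha}{1-\alpha}\Big)_+\Big\}^{1/j}.
\]
This level always exceeds $\alpha$, and it tends to one as $\beta\to0$. Below it, every valid rule is unstable or empty on some problems, however many runs it uses. Above it, an explicit deterministic rule has finite-sample FDR control and nearly optimal worst-case power. The price vanishes if a single uniform random variable is retained: every randomized procedure can then be aggregated with exactly the same FDR and no loss of power or stability.
\end{abstract}

\section{Introduction}

Consider $K$ null hypotheses, of which those in an unknown set $\Nc\subseteq[K]:=\{1,\dots,K\}$ are true, and write $K_1:=K-|\Nc|$. A procedure that reports the discovery set $\Dc$ is judged by its false discovery rate \citep{bh} and its power:
\[
\FDP(\Dc):=\frac{|\Dc\cap\Nc|}{|\Dc|\vee1},\qquad \FDR(\Dc):=\E[\FDP(\Dc)],\qquad \Pow(\Dc):=\frac{\E|\Dc\setminus\Nc|}{K_1}.
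\]

Many procedures that control the FDR use random numbers. \citet{xr} showed that stochastic rounding, driven by one uniform variable, enlarges the discovery sets of the e-BH procedure \citep{wr} and of the procedure of \citet{by}. Model-X knockoffs \citep{cfjl} and data splitting \citep{dai} have randomness built in. In each case, two analysts with the same data may report different discoveries.

The usual remedy is to run the procedure many times and aggregate the runs. Xu and Ramdas examine two such remedies for their own procedures. One gives back the original e-BH procedure, and the power of the other falls towards zero in their simulations. For knockoffs, \citet{rb} recommend making each run at half the target level, and their aggregate can be less powerful than a single run. Are these losses defects of particular rules, or does reproducibility itself have a cost?

We show that it has a cost, and we compute it. Suppose that the hypotheses fall into tiers whose sizes grow geometrically while their selection frequencies decay geometrically. Let each tier supply slightly less than a fraction $\alpha$ of a typical run. Then any one tier could consist entirely of nulls. A reproducible rule must commit to a last tier, and that tier is a large part of its output. A rule that chooses its last tier at random spreads this risk. Such tiered problems turn out to be exactly the worst case.

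\paragraph{A note on what is ruled out.}
Our impossibility result concerns rules that use the data only through the knockoff statistics and that ignore the labels of the hypotheses. A rule may use unlimited runs, read the signs and magnitudes of all the statistics, and randomize. The aggregation methods of \citet{rb}, \citet{rwc} and \citet{nguyen} are all of this form. Methods that go back to the model and resample the data, such as conditional calibration \citep{lr}, are not. The result is a worst-case statement, and its hard instances are constructed for the purpose.

\subsection{Summary of contributions}

\paragraph{A sharp threshold for derandomization.}
For $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, put
\begin{equation}\label{eq:star}
a:=\frac{\alpha}{1-\alpha},\qquad \gamma^*(\alpha,\beta):=1-\max_{1\le j<1/a}\{\beta(1-ja)\}^{1/j},
\end{equation}
where $j$ ranges over integers. Our main result, Theorem~\ref{thm:main}, concerns problems on which one run of the knockoff filter at level $\alpha$ has power $\beta$. The aggregate is required to have FDR at most $\gamma$.
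\begin{enumerate}
\item \emph{Below $\gamma^*$, derandomization is impossible.} In the worst case, the similarity between two executions of any valid rule is at most $1-(1-\gamma/\gamma^*)^2$.
\item \emph{Above $\gamma^*$, it is possible.} A deterministic threshold on the selection frequencies, which we call the window rule, controls the FDR in finite samples and has nonvanishing power.
\item \emph{The window rule is nearly optimal in power.} No reproducible rule can improve its power guarantee by more than a factor $(1-\gamma)^{-3}$.
\end{enumerate}
For example, take runs at level $0.05$ and a target level of $0.1$. Reproducible discoveries can be guaranteed if one run has power $0.74$, and cannot be guaranteed if it has power $0.73$.

\paragraph{One uniform variable removes the price.}
Theorem~\ref{thm:rb} is a Rao--Blackwell theorem for the FDR. Any randomized procedure can be replaced by one with a deterministic ranking and a random cutoff. The FDR is unchanged, and neither the stability nor any rejection probability decreases. This rule is uniformly best among black-box rules that preserve the level and keep unanimous discoveries (Theorem~\ref{thm:opt}). At $\gamma=\alpha$, it attains the stability bound in item 1 as $\alpha\to0$ (Proposition~\ref{prop:sharp}).

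\medskip
Section~\ref{sec:rates} expresses FDR, power and stability through one matrix. Section~\ref{sec:rb} treats aggregation with one uniform variable, and Section~\ref{sec:price} proves the threshold. Section~\ref{sec:num} evaluates it numerically.

\subsection{Related work}

\citet{rb} derandomize knockoffs by averaging e-values, and \citet{iwr} extend the idea to arbitrary FDR procedures. When every run finds all the signals, Ren and Barber argue heuristically that their rule succeeds if $\gamma>\alpha/(1-\alpha)$. \citet{py} prove a statement of this kind for their Bayesian mirror procedure. This boundary is the limit of \eqref{eq:star} as $\beta\to1$. We know of no earlier threshold for $\beta<1$, and of no earlier lower bound over all aggregation rules. The inclusion rates that we use were introduced by \citet{dai}, whose FDR guarantee is asymptotic. \citet{stable} pools normalized selections across runs and reports a fractional decision with its own error guarantee. Our question is what it costs to report a set.

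The random cutoff in Section~\ref{sec:rb} is not new. \citet{bb} and \citet{br} solved the optimal rounding problem posed by Xu and Ramdas, and we apply their solution to inclusion rates in place of e-values. The FDR identity and the basic power comparison in Theorem~\ref{thm:rb} follow quickly from their work. We add the statements on stability, on the number of runs, and on optimality without a certification constraint.

\section{Inclusion rates and stability}\label{sec:rates}

Let $Z$ denote the data and let $\Tc$ be a possibly randomized discovery set. Let $\Tc'$ be an independent execution on the same data. We measure reproducibility by
\[
\Stab(\Tc):=\E[\simi(\Tc,\Tc')],\qquad \simi(A,B):=\frac{|A\cap B|^2}{(|A|\vee1)(|B|\vee1)}.
\]
Xu and Ramdas use the Jaccard index $\mathrm{JC}(A,B)=|A\cap B|/|A\cup B|$. For nonempty sets, $\mathrm{JC}^2\le\simi\le\mathrm{JC}$. Thus $\Stab\to1$ means that the output is nonempty with probability tending to one and that its Jaccard index tends to one in probability.

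For $A\subseteq[K]$, let $u_i(A):=\ind{i\in A}/(|A|\vee1)$, and define
\[
q_i:=\E[u_i(\Tc)\mid Z],\qquad M_{ij}:=\E[u_i(\Tc)\wedge u_j(\Tc)\mid Z].
\]
We call $q$ the vector of \emph{inclusion rates} of $\Tc$. Its entries sum to at most one. We write $q_{[k]}$ for its $k$th largest entry, and set $q_{[K+1]}:=0$.

\begin{proposition}\label{prop:M}
We have $M_{ij}\le q_i\wedge q_j$, and
\[
\FDR(\Tc)=\E\sum_{i\in\Nc}q_i,\qquad \Pp(i\in\Tc\mid Z)=\sum_jM_{ij},\qquad \Stab(\Tc)=\E\sum_{i,j}M_{ij}^2 .
\]
\end{proposition}
\begin{proof}
The inequality and the first identity are immediate. Next, $u_i(A)\wedge u_j(A)=\ind{i,j\in A}/(|A|\vee1)$. Summing over $j$ gives $\ind{i\in A}$. Multiplying by the same expression for $B$ and summing over $i,j$ gives $\simi(A,B)$. The last identity now follows from the conditional independence of $\Tc$ and $\Tc'$.
\end{proof}

A single random set attains all the bounds $M_{ij}\le q_i\wedge q_j$. For a nonnegative vector $q$ with $\sum_iq_i\le1$ and a uniform variable $U$ on $(0,1)$, define
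\[
\Lc(q,U):=\Big\{i\in[K]:\ U\le\sum_j(q_i\wedge q_j)\Big\}.
\]

\begin{fact}[\citealp{bb}, proof of Theorem 4.1]\label{fact:L}
For each $k\in[K]$, the set $\Lc(q,U)$ indexes the $k$ largest entries of $q$ with probability $k(q_{[k]}-q_{[k+1]})$. With the remaining probability it is empty.
\end{fact}

Indeed, the sums in the definition of $\Lc$ at ranks $k$ and $k+1$ differ by exactly this amount. Dividing by $k$ and telescoping gives
\begin{equation}\label{eq:L}
\E\big[u_i(\Lc(q,U))\wedge u_j(\Lc(q,U))\big]=q_i\wedge q_j\qquad\text{for all }i,j\in[K].
\end{equation}

The next lemma says that a procedure cannot be stable if its inclusion rates are spread over many scales.

\begin{lemma}\label{lem:stab}
If $kq_{[k]}\le c\le1$ for all $k$, then $\sum_{i,j}M_{ij}^2\le1-(1-c)^2$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:M}, $\sum_{i,j}M_{ij}^2\le\sum_k(2k-1)q_{[k]}^2$. Let $S_k:=q_{[1]}+\dots+q_{[k]}$. Then $kq_{[k]}\le c\wedge S_k$ and $(k-1)q_{[k]}\le c\wedge S_{k-1}$. Since $t\mapsto c\wedge t$ is concave,
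\[
(2k-1)q_{[k]}^2\le(S_k-S_{k-1})\big\{(c\wedge S_k)+(c\wedge S_{k-1})\big\}\le2\int_{S_{k-1}}^{S_k}(c\wedge t)\,dt .
\]
Summing over $k$ gives at most $2\int_0^1(c\wedge t)\,dt=2c-c^2$.
\end{proof}

\section{Aggregation with one uniform variable loses nothing}\label{sec:rb}

\subsection{The Rao--Blackwellized procedure}

Let $\Dc$ be any randomized procedure, and let $\Dc_1,\Dc_2,\dots$ be independent runs on the same data. With $U$ independent of the data and the runs, define
\[
q^{(m)}:=\frac1m\sum_{t=1}^mu(\Dc_t),\qquad q^{(\infty)}:=\E[u(\Dc)\mid Z],\qquad \Tc_m:=\Lc(q^{(m)},U).
\]
Then $\Tc_1=\Dc_1$. At the other extreme, $\Tc_\infty$ ranks the hypotheses deterministically and uses $U$ only to choose a cutoff.

\begin{theorem}\label{thm:rb}
Under every distribution of the data, $\FDR(\Tc_m)=\FDR(\Dc)$ for $1\le m\le\infty$. The stability $\Stab(\Tc_m)$ and each probability $\Pp(i\in\Tc_m\mid Z)$ are nondecreasing in $m$. Moreover,
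\begin{equation}\label{eq:gain}
\Pp(i\in\Tc_2\mid Z)-\Pp(i\in\Dc\mid Z)=\E\left[\frac{\ind{i\in\Dc_1\setminus\Dc_2}\,|\Dc_2\setminus\Dc_1|}{|\Dc_1|\vee|\Dc_2|\vee1}\ \Big|\ Z\right].
\end{equation}
\end{theorem}

By \eqref{eq:gain}, some rejection probability strictly increases unless two runs on the same data are almost surely nested.

\begin{proof}
By \eqref{eq:L}, the matrix of $\Tc_m$ is $M^{(m)}_{ij}=\E[q^{(m)}_i\wedge q^{(m)}_j\mid Z]$. Its diagonal equals $q^{(\infty)}$ for every $m$, which proves the FDR identity.

The vector $q^{(m+1)}$ is the average of $m+1$ leave-one-out averages, each with the conditional law of $q^{(m)}$. Also, $q^{(\infty)}=\E[q^{(m)}\mid Z]$. The minimum is concave, so Jensen's inequality gives $M^{(m)}_{ij}\le M^{(m+1)}_{ij}\le M^{(\infty)}_{ij}$. Both monotonicity claims follow from Proposition~\ref{prop:M}.

Finally, put $x=u(\Dc_1)$ and $y=u(\Dc_2)$. The quantity $(x_i+y_i)\wedge(x_j+y_j)-(x_i\wedge x_j)-(y_i\wedge y_j)$ vanishes unless one of $i,j$ is in $\Dc_1\setminus\Dc_2$ and the other is in $\Dc_2\setminus\Dc_1$. In that case it equals $1/(|\Dc_1|\vee|\Dc_2|)$. Halving, summing over $j$ and using the exchangeability of the two runs gives \eqref{eq:gain}.
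\end{proof}

\begin{remark}[Why averaging followed by e-BH collapses]
Applying e-BH at the original level to the averaged compound e-values $Kq^{(m)}/\alpha$ yields a discovery only if $kq^{(m)}_{[k]}\ge1$ for some $k$. This forces $q^{(m)}$ to be exactly uniform on its support, which explains the loss of power that Xu and Ramdas observed.
\end{remark}

\begin{remark}[What is not preserved]
The set $\Tc_m$ lies in the union of the runs, but it need not contain any given run. Its FDP has the same mean as that of $\Dc$, but may be more variable.
\end{remark}

\subsection{No black-box rule does better}

A \emph{black-box rule} receives the conditional law $\nu$ of $\Dc$ given $Z$ and returns a random set. This includes every rule computed from finitely many runs.

\begin{theorem}\label{thm:opt}
Fix $0<\alpha<1-1/K$. Suppose that a black-box rule has FDR at most $\alpha$ for every model and procedure with $\FDR(\Dc)\le\alpha$. Suppose also that it returns a superset of $A$ whenever $\nu$ is the point mass at $A$. Then, for every $\nu$, its stability and all its rejection probabilities are at most those of $\Tc_\infty$.
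\end{theorem}

We defer the proof to Appendix~\ref{app:opt}. The result is in the spirit of the characterization of admissible e-merging functions by \citet{wang}.

\section{The price of removing the last uniform variable}\label{sec:price}

We now ask for stability tending to one. In return, we allow a higher FDR level, and we let the rule exploit the structure of knockoffs.

A \emph{knockoff problem} consists of a null set $\Nc$, data $Z$, and a random vector $W\in\mathbb R^K$ computed from $Z$ and external randomness. We require the coin-flip property of \citet{bc} and \citet{cfjl}:
\begin{equation}\label{eq:flip}
\begin{gathered}
\text{given $(|W_i|)_{i\in\Nc}$ and $(W_i)_{i\notin\Nc}$, the signs of the}\\
\text{nonzero $W_i$, $i\in\Nc$, are independent fair coins.}
\end{gathered}
\end{equation}
One run of the knockoff+ filter returns $\Dc:=\{i:W_i\ge\tau\}$, where $\tau$ is the smallest positive value $t$ among the $|W_i|$ with
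\[
1+|\{i:W_i\le-t\}|\le\alpha\,|\{i:W_i\ge t\}|.
\]
If there is no such value, then $\Dc=\emptyset$. A sequence of problems has \emph{single-run power $\beta$} if $K_1\to\infty$ and $|\Dc\setminus\Nc|/K_1\ge\beta-o_P(1)$.

An \emph{aggregation rule} receives the conditional law of $W$ given $Z$ and returns a possibly random set $\Tc$. It is \emph{symmetric} if permuting the coordinates of $W$ permutes the law of $\Tc$ accordingly. It is \emph{valid at level $\gamma$} if $\FDR(\Tc)\le\gamma$ in every knockoff problem.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1/2)$ and $\beta,\gamma\in(0,1)$, and let $a$ and $\gamma^*$ be as in \eqref{eq:star}.
\begin{enumerate}
\item[(a)] Suppose that $\gamma>\gamma^*$, and let $j$ be the least positive integer with $(1-\gamma)^j<\beta(1-ja)$. There is a deterministic symmetric rule, valid at level $\gamma$, such that along every sequence with single-run power $\beta$,
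\[
\Stab(\Tc)\to1\qquad\text{and}\qquad\liminf\Pow(\Tc)\ge(1-\gamma)^{j+1}.
\]
\item[(b)] Suppose that $\gamma<\gamma'<\gamma^*$. There is a sequence with single-run power $\beta$ along which every symmetric rule valid at level $\gamma$ satisfies
\[
\limsup\Stab(\Tc)\le1-(1-\gamma/\gamma')^2 .
\]
\item[(c)] Suppose that $J\ge1$ and $(1-\gamma)^i>\beta(1-ia)$ for $i=1,\dots,J$. There is a sequence with single-run power $\beta$ along which every symmetric rule valid at level $\gamma$ with $\Stab(\Tc)\to1$ satisfies
\[
\limsup\Pow(\Tc)\le(1-\gamma)^J.
\]
\end{enumerate}
Parts (b) and (c) remain true if all problems, including those on which validity is required, must arise from exact model-X knockoffs.
\end{theorem}

The function $i\mapsto(1-\gamma)^i-\beta(1-ia)$ is strictly convex. Hence, with $j$ as in (a), it is positive at all $i\le j-2$. The power bounds in (a) and (c) therefore differ by a factor of at most $(1-\gamma)^3$, where for $j\le2$ we use the trivial upper bound of one.

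\subsection{Above the threshold: the window rule}

Let $\pi_i:=\Pp(i\in\Dc\mid Z)$ be the selection frequencies, and write $\pi(A):=\sum_{i\in A}\pi_i$. Let $\Pi(k)$ be the sum of the $k$ largest frequencies, extended to $[0,K]$ by linear interpolation. Then $\Pi$ is concave and $\Pi(x)\le x$. Given $\delta\in(0,1]$, put
\[
\alpha_\delta:=(1+\delta)\alpha,\qquad\gamma_\delta:=\frac{\gamma}{1+\delta},\qquad w:=\alpha_\delta\Pi(K)+\frac3{\delta^2},
\]
and define $g(x):=\Pi(x)-\Pi((1-\gamma_\delta)x)$. The \emph{window rule} is as follows.
\begin{quote}
Return the largest set $\Tc$ of the form $\{i:\pi_i\ge t\}$ with $g(|\Tc|)\ge w$. If there is none, return the empty set.
\end{quote}
In words, the least frequently selected fraction $\gamma_\delta$ of the output must carry more selection mass than the nulls can account for. Checking the weakest part of a candidate set is also the idea behind closed e-BH \citep{closure}.

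\begin{proposition}\label{prop:window}
For every $\delta\in(0,1]$, the window rule is valid at level $\gamma$.
\end{proposition}

\begin{proof}
We first bound the false discoveries of one run by a random walk, as in \citet{kr}. List the nulls with $W_i\ne0$ by decreasing $|W_i|$, breaking ties by index. Start at zero, and take a step $+1$ for each positive sign and $-(1+\delta)$ for each negative sign. Let $\xi\ge0$ be the maximum of this walk. By the definition of $\tau$,
\[
|\Dc\cap\Nc|\le\alpha_\delta|\Dc|+\xi .
\]
By \eqref{eq:flip}, the steps are conditionally independent, with moment generating function $e^{-\theta\delta/2}\cosh(\theta(1+\delta/2))$. This is at most one at $\theta=\delta/(1+\delta/2)^2$. Ville's inequality gives $\Pp(\xi\ge x)\le e^{-\theta x}$, so $\E\xi\le3/\delta$. With $\bar\xi:=\E[\xi\mid Z]$, we obtain
\begin{equation}\label{eq:nullmass}
\pi(\Nc)\le\alpha_\delta\Pi(K)+\bar\xi,\qquad\E\bar\xi\le3/\delta .
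\end{equation}

Let $k=|\Tc|$ and $d=|\Tc\cap\Nc|$. If $d>\gamma_\delta k$, then concavity of $\Pi$ gives
\[
\pi(\Nc)\ge\Pi(k)-\Pi(k-d)\ge\frac{d}{\gamma_\delta k}\,g(k)\ge\frac{d}{\gamma_\delta k}\,w .
\]
In all cases, therefore, $\FDP(\Tc)\le\gamma_\delta\max\{1,\pi(\Nc)/w\}\le\gamma_\delta(1+\delta^2\bar\xi/3)$. The expectation of the right side is at most $\gamma_\delta(1+\delta)=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\rho_\delta:=1-\gamma_\delta$ and $a_\delta:=\alpha_\delta/(1-\alpha_\delta)$. Use the window rule with any $\delta$ small enough that $\rho_\delta^{\,j}<\beta(1-ja_\delta)$.

Let $s:=\pi([K]\setminus\Nc)$. The single-run power assumption gives $\E(\beta-|\Dc\setminus\Nc|/K_1)_+\to0$, so $s/K_1\ge\beta-o_P(1)$ by Jensen's inequality. By \eqref{eq:nullmass}, $\Pi(K)\le(s+\bar\xi)/(1-\alpha_\delta)$, and so $w\le a_\delta s+O_P(1)$. Since $\Pi(K_1)\ge s$, telescoping gives
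\begin{align*}
\sum_{i=0}^{j-1}\big\{g(\rho_\delta^{\,i}K_1)-w\big\}&=\Pi(K_1)-\Pi(\rho_\delta^{\,j}K_1)-jw\\
&\ge s(1-ja_\delta)-\rho_\delta^{\,j}K_1-O_P(1).
\end{align*}
The right side is positive with probability tending to one. On that event, $g(x)\ge w$ for some real $x\in[\rho_\delta^{\,j-1}K_1,K_1]$.

It remains to pass from $x$ to a level set. Let $k_-<x\le k_+$ be consecutive sizes of sets $\{i:\pi_i\ge t\}$, counting $0$ and $K$. The function $\Pi$ is linear on $[k_-,k_+]$, so $g$ is convex there. If $g(k_+)\ge w$, then $|\Tc|\ge x$. Otherwise, convexity gives $g(k_-)\ge w$. In this case $k_->\rho_\delta x$, because $k_-\le\rho_\delta x$ would make $g$ nondecreasing on $[x,k_+]$.

Either way, $|\Tc|\ge\rho_\delta x\ge(1-\gamma)^jK_1$ with probability tending to one. The rule is deterministic, so $\Stab(\Tc)=\Pp(\Tc\ne\emptyset)\to1$. Finally, $|\Tc\setminus\Nc|=|\Tc|(1-\FDP(\Tc))$, and Proposition~\ref{prop:window} gives $\Pow(\Tc)\ge(1-\gamma)^j(1-\gamma-o(1))$.
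\end{proof}

\begin{remark}
The FDR and power bounds hold, with the same proofs, when $\pi$ is replaced by the empirical frequencies from any fixed number of runs. Exact frequencies are used only to make the output deterministic.
\end{remark}

\subsection{Below the threshold: indistinguishable tiers}

We construct several knockoff problems that present a rule with the same input up to relabelling, but that have their nulls in different tiers.

\paragraph{Parameters.}
For part (b), take the given $\gamma'$ and put $J=\infty$. For part (c), take $\gamma'>\gamma$ close to $\gamma$. In both cases, $\rho:=1-\gamma'$ satisfies $\rho^i>\beta(1-ia)$ for all integers $0\le i\le J$. Choose $v\in(0,a\beta)$ so close to $a\beta$ that
\[
iv+\rho^i>\beta\qquad\text{for all integers }0\le i\le J.
\]
This is possible even for $J=\infty$, since only finitely many $i$ matter once $v\ge a\beta/2$. In this subsection, let $j$ denote a minimizer of $iv+\rho^i$ over this range. Put $h:=\rho^j$ and $\eta:=\beta/(jv+h)<1$. Comparing $j$ with its neighbours gives
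\begin{equation}\label{eq:nbr}
v\le\gamma'\rho^{j-1}\quad\text{if }j\ge1,\qquad\qquad v\ge\gamma'h\quad\text{if }j<J .
\end{equation}

\paragraph{Tiers.}
Let $n\to\infty$. Define sizes $n_0,\dots,n_{j+3}$, with partial sums $N_\ell:=n_0+\dots+n_\ell$, by
\[
N_\ell:=\lceil\rho^{j-\ell}n\rceil\quad(0\le\ell\le j),\qquad n_\ell:=\lceil1/\rho\rceil N_{\ell-1}\quad(j<\ell\le j+3).
\]
Put $K:=N_{j+3}$. By construction,
\begin{equation}\label{eq:geom}
n_\ell/N_\ell\ge\gamma'-o(1)\qquad\text{for every }\ell\ge1 .
\end{equation}
Let $C_0,\dots,C_{j+2}$ be independent Poisson variables with means
\[
\lambda_0:=\eta hn,\qquad\lambda_1=\dots=\lambda_{j+2}:=\eta vn .
\]
Let $\Ec$ be the event that $C_\ell\le n_\ell$ for all $\ell\le j+2$. By \eqref{eq:nbr} and $v<1$, we have $\limsup\lambda_\ell/n_\ell\le\eta<1$. Hence $\Pp(\Ec)\to1$.

For a partition $B=(B_0,\dots,B_{j+3})$ of $[K]$ with $|B_\ell|=n_\ell$, define a law $\mu_B$ for $W$ as follows. Draw the counts conditionally on $\Ec$, and choose $C_\ell$ members of $B_\ell$ uniformly at random for each $\ell\le j+2$. Set $W_i=1$ for the chosen members of $B_0,\dots,B_{j+1}$. Set $W_i=-1$ for the chosen members of $B_{j+2}$, and $W_i=0$ elsewhere.

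\begin{lemma}\label{lem:hide}
Let $p_0,\dots,p_{j+1}\in[0,1]$ satisfy $\sum_{\ell\le j+1}p_\ell\lambda_\ell=\lambda_{j+2}$. There is a knockoff problem with the following properties.
\begin{enumerate}
\item[(i)] On $\Ec$, the data $Z$ are a partition $B$, and the law of $W$ given $Z=B$ is $\mu_B$.
\item[(ii)] For $\ell\le j+1$, we have $\E[\,|B_\ell\cap\Nc|\mid\Ec]=p_\ell n_\ell$.
\item[(iii)] If $p$ is the indicator of one tier $\ell$, then $\Nc=B_\ell\cup B_{j+2}\cup B_{j+3}$ on $\Ec$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p_{j+2}:=1$. Fix a null set whose complement has size $K_1:=\sum_{\ell\le j+1:\,p_\ell<1}n_\ell$. Give each tier $\ell\le j+2$ an infinite list of tokens, and mark each token independently with probability $p_\ell$. Call the first $C_\ell$ tokens of tier $\ell$ active.

Place the marked active tokens at distinct, uniformly random positions in $\Nc$. Independently, place the unmarked active tokens in the same way outside $\Nc$. Set $W_i=-1$ at active tokens of tier $j+2$, $W_i=1$ at the other active tokens, and $W_i=0$ elsewhere. If either group of tokens does not fit, set $W=0$.

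By Poisson thinning, the numbers of marked positive, negative, and unmarked active tokens are independent Poisson variables. The first two have the same mean. Given their sum and the third, the first is therefore binomial with success probability $1/2$. Whether the tokens fit depends only on the conditioning variables. Since the positions are uniform, \eqref{eq:flip} follows.

On $\Ec$, go on to place the tokens $C_\ell+1,\dots,n_\ell$ of each tier at uniformly random free positions, again according to their marks. There is room for all the tokens: at most $K_1$ are unmarked, and at most $N_{j+2}\le n_{j+3}\le|\Nc|$ are marked. Let $B_\ell$ be the set of positions of the first $n_\ell$ tokens of tier $\ell$, and let $B_{j+3}$ be the unused positions. Define $Z:=B$ on $\Ec$, and $Z:=W$ otherwise.

Given $\Ec$, the marks and positions of these tokens are independent of the counts, and are exchangeable within each tier. Given $B$ and the counts, the active tokens thus occupy independent uniform subsets of the tiers. This proves (i), and (ii) follows from the law of the marks. In case (iii), the unmarked tokens fill the complement of $\Nc$ exactly.
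\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The hard sequence is given by Lemma~\ref{lem:hide} with $p$ the indicator of tier $j+1$. There $K_1=N_j=n$. The ratio of negative to positive statistics converges in probability to $v/(h+jv+v)$. This is less than $\alpha$, because $v<a\beta<a(h+jv)$. With probability tending to one, the filter therefore selects every positive statistic. It finds $\eta(h+jv)n+o_P(n)=\beta n+o_P(n)$ non-nulls, so the single-run power is $\beta$.

Fix a symmetric rule that is valid at level $\gamma$, and let $q$ be the inclusion rates of its output on the input $\mu_B$. By symmetry, $q$ is constant on each tier, and the totals $Q_\ell:=\sum_{i\in B_\ell}q_i$ do not depend on $B$. Apply validity to the problems in which $p$ is the indicator of one of the tiers $1,\dots,j+1$. By Proposition~\ref{prop:M} and Lemma~\ref{lem:hide}(iii),
\begin{equation}\label{eq:Q}
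Q_\ell\le\gamma/\Pp(\Ec)=\gamma+o(1)\qquad\text{for }1\le\ell\le j+3 .
\end{equation}

Since $j<J$, we can also constrain tier $0$. Take $p_0=1\wedge(v/h)$, $p_{j+1}=1-p_0h/v$, and all other $p_\ell=0$. This choice satisfies the hypothesis of Lemma~\ref{lem:hide}, and $p_0\ge\gamma'$ by \eqref{eq:nbr}. Validity gives $\Pp(\Ec)p_0Q_0\le\gamma$, so $Q_0\le\gamma/\gamma'+o(1)$.

List the hypotheses tier by tier. If the $k$th lies in $B_\ell$, then $k\le N_\ell$, and its inclusion rate is $Q_\ell/n_\ell$. By \eqref{eq:geom}, \eqref{eq:Q} and the bound on $Q_0$, this rate is at most $c/k$, where $c=\gamma/\gamma'+o(1)$ does not depend on $k$. Hence $kq_{[k]}\le c$ for all $k$. Lemma~\ref{lem:stab} now gives
\[
\Stab(\Tc)\le\Pp(\Ec^c)+1-(1-c)^2=1-(1-\gamma/\gamma')^2+o(1).\qedhere
\]
\end{proof}

Part (c) uses the same construction and is proved in Appendix~\ref{app:c}. Appendix~\ref{app:mx} shows that all of these problems arise from exact model-X knockoffs.

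\subsection{The stability bound is sharp at the original level}

Let $c_\beta>1$ be the solution of $ce^{1-c}=\beta$. By \eqref{eq:star}, $-\log(1-\gamma^*)/a$ is the minimum of $-\log\{\beta(1-t)\}/t$ over the grid $t=ja$ in $(0,1)$. The minimum over the whole interval is $c_\beta$, attained at $t=1-1/c_\beta$. Hence
\begin{equation}\label{eq:limit}
\gamma^*(\alpha,\beta)/\alpha\to c_\beta\qquad\text{as }\alpha\to0 .
\end{equation}
In this limit, Theorem~\ref{thm:main}(b) shows that a symmetric rule which keeps the level $\alpha$ cannot guarantee stability above $1-(1-1/c_\beta)^2$. The Rao--Blackwellized procedure attains that value.

\begin{proposition}\label{prop:sharp}
Along any sequence of procedures with $\FDR(\Dc)\le\alpha$ and single-run power $\beta$,
\[
\liminf\Stab(\Tc_\infty)\ge1-(1-1/c_\beta)^2-4\alpha .
\]
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\section{Numerical values}\label{sec:num}

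The following table evaluates \eqref{eq:star} to two decimals. No simulation is involved.
\begin{center}
\begin{tabular}{l|ccccc}
Single-run power $\beta$ & 0.90 & 0.75 & 0.50 & 0.25 & 0.10\\\hline
$\gamma^*(0.05,\beta)$ & 0.08 & 0.10 & 0.13 & 0.18 & 0.23\\
$\gamma^*(0.10,\beta)$ & 0.16 & 0.20 & 0.26 & 0.34 & 0.42
\end{tabular}
\end{center}
The customary factor of two between the run level and the target level is thus enough when one run finds about three quarters of the signals. By \eqref{eq:limit}, the critical power for that factor tends to $2/e$ as $\alpha\to0$.

Some power is lost even above the threshold. Let $\gamma=c\alpha$ with $c>c_\beta$, and let $\alpha\to0$. The bounds in parts (a) and (c) of Theorem~\ref{thm:main} then have the common limit $\beta(1-t)$, where $t>0$ is the smaller root of $e^{-ct}=\beta(1-t)$. This is less than $\beta$ for every finite $c$, whereas $\Tc_\infty$ has asymptotic power at least $\beta$ at the original level.

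\section{Conclusion}

All the randomness of an FDR procedure can be compressed into one uniform variable, at the same FDR and with no loss of power or stability. For aggregation of knockoff statistics, removing that last variable raises the worst-case level from $\alpha$ to exactly $\gamma^*$.

Two questions remain. We have located the level at which stability one becomes attainable and, for small $\alpha$, the best stability at level $\alpha$. We have not determined the exact curve between these two points. It would also be useful to know which assumptions on the feature statistics lower the threshold, since a rule that knows how the null selection frequencies are distributed can exclude the tiered problems.

\appendix

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Let $q(\nu)$ and $q'(\nu)$ be the inclusion rates of the input and the output, and let $\delta_A$ be the point mass at $A$. For a given null set, put $x(\nu):=\sum_{i\in\Nc}q_i(\nu)$ and $y(\nu):=\sum_{i\in\Nc}q'_i(\nu)$. Every random $\nu$ occurs in some model, since the data may be $\nu$ itself. Validity therefore says that $\E x(\nu)\le\alpha$ implies $\E y(\nu)\le\alpha$.

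First take $\Nc=[K]$. Let $\nu=\delta_{[K]}$ with probability $\alpha$, and $\nu=\delta_\emptyset$ otherwise. The rule returns $[K]$ on $\delta_{[K]}$, so it must return $\emptyset$ on $\delta_\emptyset$.

Next, fix any $\Nc$, and suppose that some $\nu_1$ has $x(\nu_1)=y(\nu_1)>\alpha$. We claim that $y(\nu)\le x(\nu)$ for every $\nu$. Let the input equal $\nu$ with a positive probability. Otherwise let it be $\delta_\emptyset$ if $x(\nu)\ge\alpha$, and $\nu_1$ if $x(\nu)<\alpha$. Choose the probability so that $\E x=\alpha$. Then $\E y\le\E x$, and $y=x$ at the second input. This proves the claim.

Apply the claim with $\Nc=[K]\setminus\{i\}$ and $\nu_1=\delta_{[K]}$, which is allowed because $1-1/K>\alpha$. It shows that on $\delta_{\{i\}}$ the rule rejects nothing outside $\{i\}$, so it returns exactly $\{i\}$. Now apply the claim with $\Nc=\{i\}$ and $\nu_1=\delta_{\{i\}}$. This gives $q'_i(\nu)\le q_i(\nu)$ for every $\nu$ and $i$.

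The matrix of the output thus satisfies $M_{ij}\le q_i(\nu)\wedge q_j(\nu)$. By \eqref{eq:L}, the right side is the matrix of $\Tc_\infty$. Proposition~\ref{prop:M} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}\label{app:c}

Use the hard sequence from the proof of part (b), now with finite $J$. If $j<J$, that proof shows that no valid symmetric rule has stability tending to one, so there is nothing to prove. Suppose that $j=J$. The computation of the single-run power and the bound \eqref{eq:Q} did not use $j<J$, so both still hold.

Fix a partition $B$ for each $n$, and work conditionally on $Z=B$. By symmetry, the conditional stability does not depend on $B$, so it tends to one. Hence there are nonempty sets $A=A_n$ with $\E[\simi(\Tc,A)]\to1$. Since $\|u(\Tc)-u(A)\|_1\le2\{1-\simi(\Tc,A)\}$, we get $\|q-u(A)\|_1\to0$.

The vector $q$ is constant on each tier. Pairing members of $B_\ell\cap A$ with members of $B_\ell\setminus A$ gives
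\[
\frac{|B_\ell\cap A|\wedge|B_\ell\setminus A|}{|A|}\le\|q-u(A)\|_1\to0 .
\]
So $A$ differs by $o(|A|)$ elements from a nonempty union of tiers. Suppose that, along a subsequence, the last tier of this union is some $\ell\ge1$. Then $Q_\ell\ge n_\ell/N_\ell-o(1)\ge\gamma'-o(1)$, which contradicts \eqref{eq:Q}. The union is therefore eventually $B_0$, and $|A|/n\to h$.

Since $\simi(\Tc,A)\le(|\Tc|\wedge|A|)/(|\Tc|\vee|A|)$, we have $|\Tc|/|A|\to1$ in probability. As $K_1=n$ and $\Pp(\Ec)\to1$, it follows that $\limsup\Pow(\Tc)\le h=(1-\gamma')^J\le(1-\gamma)^J$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Fix $b\in(0,\beta)$, and let $c:=c_b$. For $i\notin\Nc$, put
\[
\tilde q_i:=\E\big[u_i(\Dc)\ind{|\Dc|\ge bK_1}\mid Z\big].
\]
Then $\tilde q_i\le q_i^{(\infty)}$, $\tilde q_i\le1/(bK_1)$, and $\E\sum_i\tilde q_i\ge1-\alpha-o(1)$. Let $f(x):=\tilde q_{[\lceil x\rceil]}$ on $(0,K_1]$. By Proposition~\ref{prop:M} and \eqref{eq:L},
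\[
\Stab(\Tc_\infty)\ge\E\sum_{k\le K_1}(2k-1)\tilde q_{[k]}^2=\E\int_0^{K_1}2xf(x)^2\,dx .
\]

Compare $f$ with $f_0(x):=\min\{1/(bK_1),1/(cx)\}$. Since $\log(c/b)=c-1$, we have $\int f_0=1$ and $\int2xf_0^2=2/c-1/c^2$. Also $xf_0(x)\le1/c$, and wherever this inequality is strict we have $f(x)\le f_0(x)$. Therefore
\[
2xf^2\ge2xf_0^2+4xf_0(f-f_0)\ge2xf_0^2+\frac4c(f-f_0).
\]
Integrating and taking expectations gives $\Stab(\Tc_\infty)\ge2/c-1/c^2-4\alpha/c-o(1)$. Since $c>1$, letting $b\uparrow\beta$ proves the claim. \qed

\section{The hard problems arise from model-X knockoffs}\label{app:mx}

In the model-X setting, the data are $(X,Y)$, and feature $i$ is null if $X_i$ is independent of $Y$ given the other features. Knockoffs $\tilde X$ must be independent of $Y$ given $X$. Swapping $X_i$ with $\tilde X_i$ must preserve the law of $(X,\tilde X)$, and must change $W$ only by reversing the sign of $W_i$.

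The next lemma proves the last assertion of Theorem~\ref{thm:main}. Its construction is a secret-sharing scheme of the kind used for private computation \citep{fkn}.

\begin{lemma}
Consider a knockoff problem in which $\Nc\ne\emptyset$ and $(Z,W)$ takes finitely many values. There is a model-X problem with the same null set in which $Z$ is a function of $X$, the pair $(Z,W)$ has the given law, and the law of $W$ given $(X,Y)$ equals its law given $Z$.
\end{lemma}

\begin{proof}
Draw $\omega$ from the law of the vector with entries $|W_i|$ on $\Nc$ and $W_i$ off $\Nc$. For $\sigma\in\{\pm1\}^{\Nc}$, let $W(\omega,\sigma)$ be obtained from $\omega$ by attaching the signs $\sigma$ to the null entries. Draw $\kappa$ and $t$ independently and uniformly from $\{\pm1\}^{\Nc}$. For each $z\in\{\pm1\}^{\Nc}$, draw $Z_z$ from the law of $Z$ given $W=W(\omega,\kappa z)$, independently of $t$. Here products are coordinatewise. By \eqref{eq:flip}, the pair $(Z_t,W(\omega,\kappa t))$ has the given law and is independent of $t$.

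Encode all values in a finite abelian group. Using fresh randomness, split each $Z_z$ into shares $(d_{z,i})_{i\in\Nc}$ that are uniform subject to having sum $Z_z$. In the same way, split $(\omega,\kappa)$ into two shares $b_{+1}$ and $b_{-1}$. Fix $i_0\in\Nc$. For $i\in\Nc$ and $e\in\{\pm1\}$, define the label
\[
L_i(e):=\big(e,\ (d_{z,i})_{z:\,z_i=e}\big),
\]
with $b_e$ appended when $i=i_0$. For $i\in\Nc$, put $X_i:=L_i(t_i)$ and $\tilde X_i:=L_i(-t_i)$. For $i\notin\Nc$, let the $X_i$ be fresh independent fair signs, and put $\tilde X_i:=-X_i$. Let $Y:=(X_i)_{i\notin\Nc}$.

The null set is exactly $\Nc$. Since $Y$ is a function of $X$, it is independent of $\tilde X$ given $X$. A swap at $i$ reverses $t_i$ or $X_i$, so it preserves the law of $(X,\tilde X)$. The unordered pair $\{X_{i_0},\tilde X_{i_0}\}$ reveals $(\omega,\kappa)$. We may therefore define $W_i:=\omega_i\kappa_it_i$ for $i\in\Nc$, reading $t_i$ from $X_i$, and $W_i:=\omega_iX_iY_i$ for $i\notin\Nc$. A swap at $i$ reverses only $W_i$, and $W=W(\omega,\kappa t)$.

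Finally, $X$ contains $t$ and every share of $Z_t$. It misses at least one share of each other $Z_z$, and one share of $(\omega,\kappa)$. Thus $(X,Y)$ consists of $Z_t$ together with variables that are independent of $W$ given $Z_t$. Taking $Z:=Z_t$ completes the proof.
\end{proof}

\end{document}
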